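\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\Null}{\mathcal{N}}
\newcommand{\seqc}{\mathbf{c}}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\cof}{cof}

\title{Improving universal codes of the natural numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study complete binary prefix codes of the natural numbers with non-decreasing codeword lengths. Filmus showed that from any sequence of such codes one can compute a code which is better than all of them, in the sense that the number of bits saved tends to infinity. We prove that a better code exists for every family of fewer than $\add(\Null)$ codes, where $\Null$ is the ideal of null sets, and that this cardinal is optimal. Against each member of the family, the number of bits that our code saves on all integers from $n$ onwards is a $1-o(1)$ fraction of the maximum possible. For a sequence of codes, encoding and decoding take polynomial time, given an oracle for the sequence. The cardinal bound comes from a proof of Todor\v{c}evi\'c's conjecture that the poset of codes is Tukey-equivalent to $\Null$. As an application, a scale of codes exists if and only if $\add(\Null)=\cof(\Null)$.
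\end{abstract}

\section{Introduction} \label{sec:introduction}

A binary code of the natural numbers can always be shortened on large integers, at the price of lengthening it on finitely many small ones. In this paper we ask how far this can be taken. How many codes can be improved at once, by how many bits, and at what computational cost?

Concise codes of the natural numbers go back to Levenshtein~\cite{levenshtein} and Elias~\cite{elias}. Filmus~\cite{filmus} compared codes by their asymptotic codeword lengths, restricting attention to those which are monotone and satisfy Kraft's inequality with equality. His main theorem states that for every sequence of codes there is a code, computable from the sequence, which is better than each of them. He deduced that a \emph{scale} (a well-ordered cofinal set of codes) exists under the continuum hypothesis, and that none exists in the Cohen model. He also recorded a conjecture of Todor\v{c}evi\'c: the poset of codes is Tukey-equivalent to the ideal $\Null$ of Lebesgue null sets. Without monotonicity this equivalence is known; see Bartoszy\'nski~\cite{bartoszynski10}. A separate line of work, which includes the recent paper of Yan, Han and Zheng~\cite{yan}, optimizes the ratio between expected codeword length and entropy. That criterion plays no role here.

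In Section~\ref{sec:main} we strengthen Filmus's theorem in three ways. First, the sequence can be replaced by any family of fewer than $\add(\Null)$ codes. Second, we determine the rate of improvement. Kraft's inequality gives an explicit bound $R_c(n)$ on the number of bits that can be saved over a code $c$ on all integers from $n$ onwards, and a single code saves $R_c(n)-O(\log R_c(n))$ bits over each $c$ in the family, for all large $n$. Third, when the family is a sequence, the new code can be encoded and decoded in time polynomial in $\log n$, given an oracle for the sequence. The theorem in~\cite{filmus} comes with no bound on the running time.

Section~\ref{sec:optimal} shows that the cardinal and the error term are both sharp. Section~\ref{sec:precodes} drops the assumption of equality in Kraft's inequality, from the inputs as well as from the output. In that setting, one polynomial-time oracle construction improves every member of the sequence which can be improved computably at all.

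The passage to uncountable families rests on Todor\v{c}evi\'c's conjecture, which we prove in Section~\ref{sec:scale}. We show that monotone and non-monotone codes have isomorphic cofinal subsets, the isomorphism being Elias's successor operation. It follows that a scale exists exactly when $\add(\Null)=\cof(\Null)$.

\section{Definitions} \label{sec:definitions}

Throughout, $0\in\NN$, logarithms are in base $2$, and \emph{effective} means computable. We put $\lambda(n)=\lfloor\log(n+1)\rfloor$, so that $\lambda$ takes the value $m$ on the $2^m$ integers $2^m-1,\ldots,2^{m+1}-2$. The \emph{additivity} $\add(\Null)$ is the least number of null sets whose union is not null. The \emph{cofinality} $\cof(\Null)$ is the least size of a family of null sets such that every null set is contained in one of them. We have $\aleph_1\le\add(\Null)\le\cof(\Null)\le2^{\aleph_0}$.

As in~\cite{filmus}, we identify a code with its sequence of codeword lengths.

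\begin{definition}
The \emph{Kraft sum} of $a\colon\NN\to\NN$ is $\sigma(a)=\sum_n2^{-a(n)}$. A non-decreasing function $c\colon\NN\to\NN$ is a \emph{precode} if $\sigma(c)\le1$, and a \emph{code} if $\sigma(c)=1$.

For $a,b\colon\NN\to\NN$ we write $b\prec a$, and call $b$ \emph{better} than $a$, if $a(n)-b(n)\to\infty$. We write $b\preceq a$ if $a(n)-b(n)$ is bounded from below.
\end{definition}

Our constructions specify a code by the number of its codewords up to each length.

\begin{definition}
The \emph{profile} of a precode $c$ is $P_c(j)=|\{n:c(n)\le j\}|$, for integer $j$.
\end{definition}

Thus $c(n)\le j$ if and only if $n<P_c(j)$. Kraft's inequality gives $P_c(j)<2^j$. Writing $2^{-c(n)}=\sum_{j\ge c(n)}2^{-j-1}$, we obtain
\begin{equation} \label{eq:profile}
 \sigma(c)=\sum_{j=0}^\infty P_c(j)2^{-j-1}.
\end{equation}
Conversely, if $P\colon\NN\to\NN$ is non-decreasing and unbounded and $\sum_jP(j)2^{-j-1}\le1$, then $P$ is the profile of the precode $n\mapsto\min\{j:P(j)>n\}$.

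\begin{definition}
A precode $d$ is \emph{efficient} if $P_d(j)$ can be computed in time polynomial in $j$. It is \emph{efficient relative to} a sequence of precodes $(c_k)$ if this can be done using an oracle which receives $k,i$ in unary and returns $P_{c_k}(i)$. We use the same term when the oracle describes a single precode, or a precode together with a sequence.
\end{definition}

Binary search answers such a query using $i$ evaluations of $c_k$. Hence relative efficiency implies relative effectiveness, and the oracle is not needed if $c_k(n)$ can be computed in time polynomial in $k$ and $\log(n+2)$. The definition is justified by the canonical prefix code of Schwartz and Kallick~\cite{schwartz}.

\begin{lemma} \label{lem:encoding}
If $d$ is an efficient precode then there is a prefix code with lengths $d(n)$ in which $n$ is encoded and decoded in time polynomial in $d(n)$. The same holds relative to an oracle.
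\end{lemma}
\begin{proof}
Let $B(j)=\sum_{i<j}(P_d(i)-P_d(i-1))2^{j-i}$. If $d(n)=j$, the codeword of $n$ is the $j$-bit expansion of
\[ B(j)+n-P_d(j-1)=2^j\sum_{m<n}2^{-d(m)}. \]
These words name disjoint dyadic subintervals of $[0,1)$, and so they form a prefix code. The encoder finds $j$ as the first integer with $P_d(j)>n$. The decoder reads bits until the number $x$ formed by the first $j$ bits satisfies $0\le x-B(j)<P_d(j)-P_d(j-1)$, and returns $x-B(j)+P_d(j-1)$.
\end{proof}

Next we measure how much room a code leaves for improvement.

\begin{definition}
For a code $c$ and $j,n\in\NN$, let
\[ \rho_c(j)=\sum_{m=0}^\infty2^{-\max(c(m),j)},\qquad R_c(n)=\lfloor-\log\rho_c(c(n))\rfloor. \]
\end{definition}

The calculation behind~\eqref{eq:profile} shows that
\begin{equation} \label{eq:rho}
 \rho_c(j)=\sum_{i\ge j}P_c(i)2^{-i-1}=1-\sum_{i<j}P_c(i)2^{-i-1}.
\end{equation}
In particular, $2^j\rho_c(j)$ is an integer, and $\rho_c$ is non-increasing, starts at $1$ and tends to $0$. So $R_c$ is non-negative and non-decreasing, and tends to infinity. Since $\rho_c(c(n))\ge(n+1)2^{-c(n)}$, we also have
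\begin{equation} \label{eq:floor}
 c(n)-R_c(n)\ge\lambda(n).
\end{equation}

\begin{lemma} \label{lem:room}
Let $c$ be a code and let $n\in\NN$. The largest integer $g$ for which some precode $d$ satisfies $d(m)\le c(m)-g$ for all $m\ge n$ is $g=R_c(n)$.
\end{lemma}
\begin{proof}
Such a precode is monotone, and so $d(m)\le\max(c(m),c(n))-g$ for all $m\in\NN$. Hence $1\ge\sigma(d)\ge2^g\rho_c(c(n))$, that is, $g\le R_c(n)$. The value $R_c(n)$ is attained by the precode $m\mapsto\max(c(m),c(n))-R_c(n)$.
\end{proof}

Finally, we need Elias's successor operation~\cite{elias} (see also~\cite[Section~3.1]{filmus}), which we apply to arbitrary functions $a\colon\NN\to\NN$:
\[ S(a)(n)=\lambda(n)+a(\lambda(n)). \]
Grouping the integers $n$ according to $\lambda(n)$ gives $\sigma(S(a))=\sigma(a)$. If $w$ is a code then so is $S(w)$. Its profile at $j$ is the sum of $2^m$ over all $m\le j$ such that $m<P_w(j-m)$, and so $S(w)$ is efficient relative to $w$. The successor of the unary code $n\mapsto n+1$ is the efficient code $\gamma(n)=2\lambda(n)+1$.

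\section{Existence of better codes} \label{sec:main}

This section is devoted to the following theorem.

\begin{theorem} \label{thm:main}
Let $w$ be a code, and let $\mathcal F$ be a family of fewer than $\add(\Null)$ codes. There is a code $d$ such that every $c\in\mathcal F$ satisfies
\begin{equation} \label{eq:main}
 d(n)\le c(n)-R_c(n)+w(R_c(n))\qquad\text{for all sufficiently large }n.
\end{equation}
If $\mathcal F=\{c_k:k\in\NN\}$ then $d$ can be chosen efficient relative to $w$ and $(c_k)$, with $d(n)\le\log n+O(\log\log n)$.
\end{theorem}

For $w=\gamma$, the saving at $n$ is at least $R_c(n)-2\log(R_c(n)+1)-1$. This tends to infinity, and so $d\prec c$ for all $c\in\mathcal F$. For a sequence we recover~\cite[Theorem~3.1]{filmus}, and by Lemma~\ref{lem:encoding}, encoding and decoding now take time polynomial in $\log n$ relative to the sequence.

The bound~\eqref{eq:main} is modeled on Dini's theorem~\cite[\S39]{knopp}: a convergent positive series remains convergent when each term is divided by the $\theta$-th power of the corresponding tail if and only if $\theta<1$. Here the result must in addition be monotone, have Kraft sum exactly $1$, and be quickly computable. The construction in~\cite{filmus} searches for points beyond which the tails are small, and then repairs the Kraft sum by a limiting process. We avoid both steps by assembling $d$ from pieces whose Kraft sums are already exact.

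The first step produces the pieces. We lengthen all short codewords to a common length $J$, then shorten every codeword by $r$ bits, and fill the remaining space with new codewords.

\begin{lemma} \label{lem:shift}
For every code $c$ and every $r\in\NN$ there is a code $c^{[r]}$ with the following properties.
\begin{enumerate}[\upshape(a)]
 \item $P_{c^{[r]}}(i)=0$ for $i<r$.
 \item If $r\le R_c(n)$ and $2r\le c(n)$ then $c^{[r]}(n)\le c(n)-r$.
 \item $P_{c^{[r]}}(i)$ can be computed from $r,i$ and $P_c(0),\ldots,P_c(i+r)$ in time polynomial in $i+r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J$ be the least integer satisfying $J\ge2r$ and $\rho_c(J)\le2^{-r}$. Then $q=2^{J-r}-2^J\rho_c(J)$ is a non-negative integer. Define
\[ P(i)=\begin{cases}0&\text{if }i+r<J,\\ P_c(i+r)+q&\text{if }i+r\ge J.\end{cases} \]
This function is non-decreasing and unbounded, and by~\eqref{eq:rho},
\[ \sum_{i=0}^\infty P(i)2^{-i-1}=2^r\rho_c(J)+2^{r-J}q=1. \]
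Hence $P$ is the profile of a code $c^{[r]}$.

Item~(a) holds since $J\ge2r$. Under the assumptions of item~(b) we have $J\le c(n)$, and so $P(c(n)-r)\ge P_c(c(n))>n$, as required. For item~(c), use~\eqref{eq:rho} to compute $\rho_c(j)$ exactly for all $j\le i+r$. This tells us whether $J\le i+r$, and if so gives us $J$ and $q$.
\end{proof}

The second step merges countably many codes. Weighting the members of a family is a standard device, used also in~\cite[Lemma~3.2]{filmus}. Instead of taking a pointwise minimum, we keep \emph{all} the weighted codewords and sort them by length. Nothing is lost from the Kraft sum in this way.

\begin{lemma} \label{lem:merge}
Let $(e_s)$ be a countable family of codes, and let $u_s\in\NN$ satisfy $\sum_s2^{-u_s}=1$. Then $P(j)=\sum_sP_{e_s}(j-u_s)$ is the profile of a code $d$, and $d(n)\le e_s(n)+u_s$ for all $s$ and $n$.
\end{lemma}
\begin{proof}
Only finitely many $s$ satisfy $u_s\le j$, and so $P(j)$ is finite. The function $P$ is non-decreasing and unbounded, and $\sum_jP(j)2^{-j-1}=\sum_s2^{-u_s}\sigma(e_s)=1$ by~\eqref{eq:profile}. Finally, $P(e_s(n)+u_s)\ge P_{e_s}(e_s(n))>n$.
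\end{proof}

Combining the two steps gives a bound which holds for every $n$. The condition $2r\le c(n)$ in Lemma~\ref{lem:shift} is the price of item~(a), which keeps the running time polynomial. The integers violating this condition will be handled by $S(w)$.

\begin{lemma} \label{lem:explicit}
Let $w,c_0,c_1,\ldots$ be codes. There is a code $d$, efficient relative to $w$ and $(c_k)$, such that for all $k,n\in\NN$,
\[ d(n)\le S(w)(n)+1\qquad\text{and}\qquad d(n)\le c_k(n)-R_{c_k}(n)+w(R_{c_k}(n))+k+2. \]
In particular, if $w=\gamma$ then $d\prec c_k$ for all $k$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:merge} to the code $S(w)$ with $u=1$, together with the codes $c_k^{[r]}$ with $u=k+w(r)+2$, for all $k,r\in\NN$. This is allowed since
\[ \frac12+\sum_{k=0}^\infty2^{-k-2}\sum_{r=0}^\infty2^{-w(r)}=1. \]
The resulting code $d$ satisfies the first inequality.

For the second inequality, fix $k,n$ and let $r=R_{c_k}(n)$. If $2r\le c_k(n)$ then Lemma~\ref{lem:shift}(b) gives $d(n)\le c_k(n)-r+k+w(r)+2$. Otherwise $\lambda(n)\le c_k(n)-r<r$ by~\eqref{eq:floor}, and since $w$ is monotone,
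\[ d(n)\le\lambda(n)+w(\lambda(n))+1\le c_k(n)-r+w(r)+1. \]

It remains to compute
\[ P_d(j)=P_{S(w)}(j-1)+\sum_{k,r}P_{c_k^{[r]}}(j-k-w(r)-2). \]
A term vanishes if $k>j$ or $w(r)>j$, and by Lemma~\ref{lem:shift}(a) also if $r>j$. At most $(j+1)^2$ terms remain. For each of them we read $w(r)$ off $P_w(0),\ldots,P_w(j)$, and then apply Lemma~\ref{lem:shift}(c), which uses only $P_{c_k}(0),\ldots,P_{c_k}(2j)$. The total time is polynomial in $j$.
\end{proof}

To handle uncountable families we use Theorem~\ref{thm:tukey} below, according to which any fewer than $\add(\Null)$ codes have a common better code. Its proof uses nothing from this section beyond Lemma~\ref{lem:explicit}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\mathcal F=\{c_k:k\in\NN\}$. Apply Lemma~\ref{lem:explicit} to $\gamma$ and the constant sequence $w,w,\ldots$, obtaining a code $v\prec w$ which is efficient relative to $w$ and satisfies $v\le S(\gamma)+1$. Apply the lemma again to $v$ and $(c_k)$, obtaining a code $d$ which is efficient relative to $w$ and $(c_k)$. For fixed $k$ we have $v(r)+k+2\le w(r)$ for all large $r$. Since $R_{c_k}(n)\to\infty$, this gives~\eqref{eq:main}. Moreover, $d(n)\le\lambda(n)+v(\lambda(n))+1=\log n+O(\log\log n)$.

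In the general case, the preceding paragraph provides for each $c\in\mathcal F$ a code $d_c$ satisfying~\eqref{eq:main} for that $c$. By Theorem~\ref{thm:tukey} there is a code $d$ which is better than every $d_c$. Then $d(n)\le d_c(n)$ for all large $n$, and so $d$ satisfies~\eqref{eq:main} for all $c\in\mathcal F$.
\end{proof}

\subsection{Optimality} \label{sec:optimal}

By Theorem~\ref{thm:tukey}, there is a family of exactly $\add(\Null)$ codes with no common better code. So Theorem~\ref{thm:main} fails for families of that size, already when $w=\gamma$. By Lemma~\ref{lem:room}, the leading term $R_c(n)$ bounds the saving that any code can sustain from $n$ onwards. We now show that the Kraft condition on the error term $w$ is necessary as well, even for a single code $c$.

\begin{lemma}
If $w\colon\NN\to\NN$ has $\sigma(w)=\infty$ then no precode $d$ satisfies~\eqref{eq:main} for $c=\gamma$.
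\end{lemma}
\begin{proof}
If $\lambda(n)=m\ge1$ then
\[ \rho_\gamma(\gamma(n))=(2^{m+1}-1)2^{-2m-1}+\sum_{l>m}2^l2^{-2l-1}=3\cdot2^{-m-1}-2^{-2m-1}. \]
This lies strictly between $2^{-m}$ and $2^{-m+1}$, and so $R_\gamma(n)=m-1$. Inequality~\eqref{eq:main} becomes $d(n)\le m+2+w(m-1)$. For every large $m$, the $2^m$ integers with $\lambda(n)=m$ would then contribute at least $2^{-w(m-1)-2}$ to $\sigma(d)$, forcing $\sigma(d)=\infty$.
\end{proof}

In particular, the error term $2\log R_c(n)+O(1)$ obtained from $w=\gamma$ cannot in general be reduced to $\log R_c(n)+O(1)$.

\subsection{Precodes} \label{sec:precodes}

Equality in Kraft's inequality entered the proof through~\eqref{eq:rho}, which let us compute tails exactly. For precodes, the possibility of improvement depends on the randomness of the Kraft sum.

Recall that a \emph{Martin-L\"of test} relative to an oracle is a sequence of open sets $U_t\subseteq\mathbb R$ of measure at most $2^{-t}$, such that an oracle algorithm, given $t$, enumerates rational open intervals whose union is $U_t$. A real in $[0,1]$ is \emph{random} relative to the oracle if it lies outside $\bigcap_tU_t$ for every test. There is a \emph{universal} test, whose intersection contains all non-random reals in $[0,1]$; see~\cite[Chapter~6]{downey}.

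\begin{theorem} \label{thm:precodes}
For every sequence of precodes $\seqc=(c_k)$ there is a precode $d$, efficient relative to $\seqc$, such that for each $k$ the following are equivalent.
\begin{enumerate}[\upshape(a)]
 \item $d\prec c_k$.
 \item Some precode which is effective relative to $\seqc$ is better than $c_k$.
 \item $\sigma(c_k)$ is not random relative to $\seqc$.
\end{enumerate}
\end{theorem}

The equivalence of (b) and (c) is a variant of the characterization of Solovay functions by Bienvenu and Downey~\cite{bienvenu-downey}, and the covering arguments below are adapted from Bienvenu and Shen~\cite[Theorems~11--13]{bienvenu-shen}. What we add is that a single monotone, efficient $d$ serves for all $k$.

\begin{proof}
We first construct $d$. Fix a universal test $(U_t)$ relative to the profiles of $\seqc$, and let $s_k(j)=\sum_{i<j}P_{c_k}(i)2^{-i-1}$. By~\eqref{eq:profile}, $s_k(j)\to\sigma(c_k)$. Call a triple $(k,r,j)$ \emph{covered} if $[s_k(j),s_k(j+1)]$ is contained in one of the intervals output during the first $j$ steps of the enumeration of $U_{k+2r+4}$. This can be decided in time polynomial in $k+r+j$, given the oracle. For fixed $k$ and $r$, the intervals $[s_k(j),s_k(j+1)]$ have disjoint interiors, and so
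\begin{equation} \label{eq:covered}
 \sum_{j\colon(k,r,j)\text{ covered}}P_{c_k}(j)2^{-j-1}\le2^{-k-2r-4}.
\end{equation}

Let $P(i)$ be $P_\gamma(i-1)$ plus the sum of $P_{c_k}(j)$ over all covered triples with $k\le i$, $r\le i$ and $j\le i+r$. The function $P$ is non-decreasing and unbounded, and can be computed in time polynomial in $i$ given the oracle. A covered triple contributes to $P(i)$ only when $i\ge j-r$, and so it adds at most $P_{c_k}(j)2^{r-j}$ to $\sum_iP(i)2^{-i-1}$. By~\eqref{eq:covered},
\[ \sum_{i=0}^\infty P(i)2^{-i-1}\le\frac12+\sum_{k,r}2^{r+1}2^{-k-2r-4}=1. \]
Hence $P$ is the profile of a precode $d$ which is efficient relative to $\seqc$. In particular, (a) implies (b).

Suppose that (c) holds, and fix $r$. Some interval enumerated into $U_{k+2r+4}$ contains $\sigma(c_k)$, and so $(k,r,j)$ is covered for all large $j$. For large $n$ this gives $P(c_k(n)-r)\ge P_{c_k}(c_k(n))>n$, that is, $d(n)\le c_k(n)-r$. Since $r$ was arbitrary, (a) holds.

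Finally, suppose that $e\prec c_k$ is a precode which is effective relative to $\seqc$. Let $x_n=\sum_{m<n}2^{-c_k(m)}$ and $x_\infty=\sigma(c_k)$. Call $n$ \emph{$t$-good} if $e(n)\le c_k(n)-t-1$. Let $V_t$ be the union of the intervals $(x_a,2x_b-x_a)$ over all integers $a<b$ such that $a,\ldots,b-1$ are $t$-good. These intervals can be enumerated relative to $\seqc$. The intervals arising from a maximal run $[a,b)$ of $t$-good integers, where possibly $b=\infty$, all lie inside $(x_a,2x_b-x_a)$. Therefore the measure of $V_t$ is at most
\[ 2\sum_{n\text{ $t$-good}}2^{-c_k(n)}\le2^{-t}\sigma(e)\le2^{-t}. \]
Since $e\prec c_k$, all integers from some $a$ onwards are $t$-good. For large $b$ we have $x_a<x_\infty<2x_b-x_a$, and so $x_\infty\in V_t$. Thus $(V_t)$ is a test witnessing~(c).
\end{proof}

The exceptional case does occur: there are effective precodes whose Kraft sum is random~\cite[Section~6]{bienvenu-shen}.

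\section{Tukey type and existence of scale} \label{sec:scale}

We now turn to uncountable families. In this section codes are ordered with better codes on top, and $\Null$ is ordered by inclusion.

\begin{definition}
For preordered sets $X,Y$, write $X\le_TY$ if there are maps $\varphi\colon X\to Y$ and $\psi\colon Y\to X$ such that $\varphi(x)\le y$ implies $x\le\psi(y)$. If $X\le_TY$ and $Y\le_TX$ then $X$ and $Y$ are \emph{Tukey-equivalent}.
\end{definition}

Tukey equivalence preserves the least size of an unbounded set and the least size of a cofinal set. For $\Null$ these numbers are $\add(\Null)$ and $\cof(\Null)$. Every preordered set is Tukey-equivalent to each of its cofinal subsets.

\begin{theorem} \label{thm:tukey}
The set of codes, ordered either by $\preceq$ or by the reflexive closure of $\prec$, is Tukey-equivalent to $\Null$. In particular, the least size of a family of codes with no common better code is $\add(\Null)$, and the least size of a cofinal family of codes is $\cof(\Null)$.
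\end{theorem}

Let $\mathcal A$ be the set of all functions $a\colon\NN\to\NN$ with finite Kraft sum, preordered by $\preceq$. Codes are not cofinal in $\mathcal A$~\cite[Lemma~2.5]{filmus}, and so the known result about $\mathcal A$ does not apply to them directly. Our plan is to use Cauchy's condensation test. After condensation, monotonicity turns into the following weaker condition, which \emph{is} satisfied cofinally in $\mathcal A$.

\begin{definition}
A function $a\colon\NN\to\NN$ is \emph{gentle} if $a(m+1)\ge a(m)-1$ for all $m$. The set of gentle functions with Kraft sum exactly $1$ is denoted $\mathcal G$.
\end{definition}

\begin{lemma} \label{lem:gentle}
For every $a\in\mathcal A$ there is $b\in\mathcal G$ such that $b\preceq a$.
\end{lemma}
\begin{proof}
Let $a_1(m)=\min_{i\ge m}(a(i)+i-m)$. Then $a_1\le a$, and $a_1$ is gentle since $a_1(m)\le a_1(m+1)+1$. Moreover,
\[ \sigma(a_1)\le\sum_{i=0}^\infty2^{-a(i)}\sum_{m\le i}2^{m-i}\le2\sigma(a). \]
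Choose $C\in\NN$ such that $\sigma(a_1+C)\le1$. The gentle functions $b\le a_1+C$ with $\sigma(b)\le1$ form a non-empty closed subset of the compact space $\prod_m\{0,\ldots,a_1(m)+C\}$. Let $b$ be its lexicographically least element. Clearly $b\preceq a$.

Suppose that $\sigma(b)<1$. Since $b(m)\to\infty$, there is $m\ge1$ such that $b(m)\ge b(m-1)$ and $2^{-b(m)}\le1-\sigma(b)$; in particular, $b(m)\ge1$. Decrease $b(m)$ by one. The first inequality shows that the new function is gentle, and the second that its Kraft sum is at most $1$. This contradicts the choice of $b$, and so $b\in\mathcal G$.
\end{proof}

Filmus showed that the successor of a code need not be as good as the code itself~\cite[Section~3.1]{filmus}. Once it is applied to gentle functions, however, the successor operation reaches a cofinal set of codes.

\begin{lemma} \label{lem:elias}
The operation $S$ maps $\mathcal G$ injectively onto a set of codes, and it preserves and reflects both $\preceq$ and $\prec$. For every code $c$ there is $b\in\mathcal G$ such that $S(b)\preceq c$.
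\end{lemma}
\begin{proof}
If $b\in\mathcal G$ then $m+b(m)$ is non-decreasing and $\sigma(S(b))=\sigma(b)=1$, and so $S(b)$ is a code. For any two functions $a,b$ we have
\[ S(a)(n)-S(b)(n)=a(\lambda(n))-b(\lambda(n)). \]
Since $\lambda$ is onto and finite-to-one, this proves the first statement.

Given a code $c$, let $a(m)=c(2^m-1)-m$, which is non-negative by~\eqref{eq:floor}. For $m\ge1$, each of the $2^{m-1}$ integers $n$ with $\lambda(n)=m-1$ satisfies $c(n)\le c(2^m-1)$. Hence
\[ 2^{-a(m)}=2^m2^{-c(2^m-1)}\le2\sum_{\lambda(n)=m-1}2^{-c(n)}, \]
and so $\sigma(a)\le3$. Also, $S(a)(n)=c(2^{\lambda(n)}-1)\le c(n)$. Lemma~\ref{lem:gentle} gives $b\in\mathcal G$ with $b\preceq a$, and then $S(b)\preceq S(a)\preceq c$.
\end{proof}

The connection with measure comes from the work of Bartoszy\'nski~\cite{bartoszynski84} and of Raisonnier and Stern~\cite{raisonnier}, in the following form. Let $\mathcal T$ be the set of sequences $T=(T(k))_{k\in\NN}$ of finite subsets of $\NN$ such that $\sum_k|T(k)|2^{-k}<\infty$. Preorder $\mathcal T$ by putting $T\le T'$ if $T(k)\subseteq T'(k)$ for all large $k$. Then \emph{$\mathcal T$ is Tukey-equivalent to $\Null$}~\cite[Lemma~3.13]{bartoszynski10}. The next lemma is the known non-monotone case of Theorem~\ref{thm:tukey}. We include its short derivation, since our order on $\mathcal A$ ignores additive constants.

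\begin{lemma} \label{lem:null}
$\mathcal A$ is Tukey-equivalent to $\Null$.
\end{lemma}
\begin{proof}
We first show that $\mathcal T\le_T\mathcal A$. Regard the members of $\mathcal A$ as functions on $\NN^2$, by means of a fixed bijection. Given $T\in\mathcal T$, choose integers $0\le g(k)\le k$ tending to infinity so slowly that $\sum_k|T(k)|2^{g(k)-k}<\infty$. Let $\varphi(T)(k,m)$ be $k-g(k)$ if $m\in T(k)$, and $k+m$ otherwise. Then $\varphi(T)\in\mathcal A$. Given $b\in\mathcal A$, let $\psi(b)(k)=\{m:b(k,m)\le k\}$. Then $\sum_k|\psi(b)(k)|2^{-k}\le\sigma(b)$, and so $\psi(b)\in\mathcal T$. If $b\preceq\varphi(T)$ then $T(k)\subseteq\psi(b)(k)$ for all large $k$, since $g(k)\to\infty$.

Next we show that $\mathcal A\le_T\mathcal T$. Enumerate the finite partial functions from $\NN$ to $\NN$ as $p_0,p_1,\ldots$, and let $\sigma(p_m)$ denote the Kraft sum over the domain of $p_m$. Given $a\in\mathcal A$, choose $n_0<n_1<\cdots$ such that $\sum_{n\ge n_k}2^{-a(n)}\le2^{-k}$. Let $\varphi(a)(k)=\{m\}$, where $p_m$ is the restriction of $a$ to $[n_k,n_{k+1})$. Given $T\in\mathcal T$, let $\psi(T)(n)$ be the minimum of $n$ and of all defined values $p_m(n)$ such that $m\in T(k)$ and $\sigma(p_m)\le2^{-k}$ for some $k$. Then $\sigma(\psi(T))\le2+\sum_k|T(k)|2^{-k}$, and so $\psi(T)\in\mathcal A$. If $\varphi(a)\le T$ then $\psi(T)(n)\le a(n)$ for all large $n$, and so $\psi(T)\preceq a$.
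\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tukey}]
Consider first the order $\preceq$. By Lemma~\ref{lem:gentle}, $\mathcal G$ is cofinal in $\mathcal A$. By Lemma~\ref{lem:elias}, $\mathcal G$ is isomorphic to a cofinal set of codes. So the set of codes is Tukey-equivalent to $\mathcal A$, and hence to $\Null$ by Lemma~\ref{lem:null}.

Lemma~\ref{lem:explicit} provides for each code $d$ a code $d^+\prec d$. Now $d\prec c$ implies $d\preceq c$, and $d\preceq c$ implies $d^+\prec c$. Therefore the two orders on codes are Tukey-equivalent, and a family has an upper bound in either of them if and only if it has a common better code.
\end{proof}

Following~\cite{filmus}, a \emph{scale} is a set of codes which is well-ordered, with better codes coming later, and which contains a code better than any given code. We can now say exactly when there is one.

\begin{theorem}
A scale of codes exists if and only if $\add(\Null)=\cof(\Null)$.
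\end{theorem}
\begin{proof}
Suppose that both cardinals equal $\kappa$. By Theorem~\ref{thm:tukey} there is a cofinal family of codes $(c_\xi)_{\xi<\kappa}$. By the same theorem we can recursively choose, for $\xi<\kappa$, a code $s_\xi$ which is better than $c_\xi$ and than every $s_\eta$ with $\eta<\xi$. The codes $s_\xi$ form a scale.

Conversely, let $\Sigma$ be a scale, and let $\kappa$ be the cofinality of its order type. A cofinal subset of $\Sigma$ is cofinal among all codes, and so $\cof(\Null)\le\kappa$. Given fewer than $\kappa$ codes, choose a better member of $\Sigma$ for each of them. These members are bounded in $\Sigma$, and so the given codes have a common better code. Hence $\kappa\le\add(\Null)\le\cof(\Null)\le\kappa$.
\end{proof}

The values of the two cardinals in the standard models are known~\cite{blass}. Thus a scale exists under Martin's axiom, and also in the Sacks model, where the continuum hypothesis fails. No scale exists in the Cohen, random, Hechler, Laver and Miller models.

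\section{Discussion} \label{sec:discussion}

\textbf{Running time.} Our bounds on the running time are relative to the codes being improved, and we have not tried to optimize the polynomial. The proof of Lemma~\ref{lem:explicit} adds up to $(j+1)^2$ terms in order to count the codewords of length at most $j$. We do not know whether the same saving can be achieved with encoding and decoding in nearly linear time.

\medskip\noindent
\textbf{Comparison with slack.} Given a non-decreasing $g\colon\NN\to\NN$, one can ask for a code $d$ satisfying only $d\preceq c+g$ for all $c$ in a family. If $g$ is bounded then the least size of a family with no such code is $\add(\Null)$, by Theorem~\ref{thm:tukey}. If $\sum_m2^{-g(2^m-1)}<\infty$ then one code works for all $c$: apply Lemma~\ref{lem:gentle} to $m\mapsto g(2^m-1)$ to obtain $b\in\mathcal G$, and note that $S(b)\preceq\lambda+g\le c+g$. It would be interesting to identify the cardinal characteristics which arise for functions $g$ between these two extremes.

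\end{document}
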